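# Finding Near-Minimum Cores of Non-Flat Assumption-based Argumentation with a SAT Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning in non-flat *assumption-based argumentation (ABA)* becomes easier once a framework is instantiated as a bipolar argumentation framework (BAF), but the BAF can have exponentially many arguments. We ask how few of them are needed, and whether these can be found without generating the others. We call a set of arguments a *core* if it and all its supersets preserve the complete and the stable assumption sets. For finite frameworks over atoms, we characterize cores exactly. We show that recognizing them is coNP-complete, although deciding whether one given set preserves the semantics is $\Pi_2^P$-complete.

Our main result is a randomized algorithm with a SAT oracle that always returns a core. If the framework has $n$ assumptions and its smallest core has $\kappa$ arguments, the expected size of the output is $O(n\kappa)$ and the expected time is polynomial in $\kappa$ and the input size. Within this time bound, the factor cannot be lowered to $n^{1-\varepsilon}$ unless the polynomial hierarchy collapses. As a consequence, on every class of frameworks for which polynomial-sized cores exist, credulous acceptance under complete semantics is in $\mathrm{ZPP}^{\mathrm{NP}}$, whereas it is $\Sigma_2^P$-complete in general.

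## 1 Introduction

Structured argumentation draws conclusions from a knowledge base by building arguments and weighing them against each other. In assumption-based argumentation (ABA) [4], arguments are derivations from defeasible assumptions. An ABA framework (ABAF) is *flat* if assumptions cannot be derived. Dropping this restriction allows for dependencies between assumptions, and it moves central reasoning tasks up one level of the polynomial hierarchy [8, 9].

There are two established ways to reason in ABA. One works on the rules directly. The other instantiates a graph of arguments in the tradition of Dung [10], which in the non-flat case is a bipolar argumentation framework (BAF) [16]. A representation with collective attacks and supports is also available [3].

Lehtonen, Rapberger, Toni, Ulbricht and Wallner [13] compared the two approaches for non-flat ABA. They proved that polynomial-sized instantiations with tractable verification do not exist in general, unless the polynomial hierarchy collapses. They gave three criteria for redundant arguments, as well as two fragments with few arguments. In their experiments neither approach dominated, and the cost of the instantiation-based solver followed the number of arguments it generated. Reduced instantiations had been studied before for flat ABA [14] and for logic-based argumentation [1].

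These results leave the underlying optimization problem open. Which arguments can be omitted from a *given* ABAF? Can a solver be made to pay only for those that cannot? One cannot simply generate all arguments and prune afterwards, since the pruned BAF may be exponentially smaller than the full one.

In this paper we answer both questions, up to a nearly tight approximation factor and counting a SAT call as one step. We regard a set of arguments as redundant if any part of it can be omitted without changing the complete and stable assumption sets. The remaining arguments form a *core*. Our contributions are as follows.

- We characterize cores as the hitting sets of four kinds of obligations. Along the way, we observe that two of the criteria of [13] are sound separately but not in combination. *(Sections 3.1 and 3.2)*
- We show that one SAT call decides whether a given set of arguments is a core. *(Section 3.3)*
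- We give a zero-error randomized algorithm with a SAT oracle that computes a core whose expected size is within a factor $O(n)$ of the minimum, where $n$ is the number of assumptions. Its expected time is polynomial in that minimum and the input size. *(Section 4.1)*
- Under standard complexity assumptions, we show that the oracle is necessary, that the factor cannot be lowered to $n^{1-\varepsilon}$, and that the condition on supersets cannot be dropped. *(Section 4.2)*
- We obtain similar guarantees relative to the direct algorithm of [13] on rejected queries, and relative to any circuit that answers defense queries. This yields lower complexity for every class of ABAFs with polynomial-sized cores. *(Section 5)*

The search technique we use is not new. Reweighting for hitting sets goes back to Clarkson [7] and to Brönnimann and Goodrich [5]. Sampling with an NP oracle has been used for exact learning [6] and for succinct games and set cover [11]. Closest in spirit, Juba and Meel [12] synthesize Skolem functions with an NP oracle in time polynomial in their smallest image. These methods need a covering problem whose violated constraints the oracle can find. Our problem does not come in this form: adding an argument can both create and destroy extensions, and finding a complete assumption set is itself $\Sigma_2^P$-hard. Section 3 removes both obstacles.

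The main part treats complete-based semantics. All proofs, and the extension to admissible-based semantics, are in the appendix.

## 2 Background

**Assumption-based Argumentation.** An ABAF is a tuple $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$. Here $\mathcal L$ is a finite set of atoms, $\mathcal R$ is a finite set of rules $p\leftarrow p_1,\dots,p_m$ over $\mathcal L$, the set $\mathcal A\subseteq\mathcal L$ of assumptions is non-empty, and $\overline a\in\mathcal L$ is the contrary of $a\in\mathcal A$. We write $n=|\mathcal A|$, and $|D|$ for the size of $D$. In our constructions, each new assumption has its own fresh contrary.

We write $V\vdash p$ if there is a finite derivation tree with root $p$ whose leaf labels, apart from the label $\top$ for empty bodies, form exactly the set $V\subseteq\mathcal A$. For $S\subseteq\mathcal A$, let $\mathit{Th}(S)$ be the set of atoms derivable from subsets of $S$, and let
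$$\mathit{cl}(S)=\mathit{Th}(S)\cap\mathcal A,\qquad S^+=\{a\in\mathcal A\mid \overline a\in \mathit{Th}(S)\}.$$
Both sets are computable in polynomial time. The set $S$ is *closed* if $\mathit{cl}(S)=S$. It *attacks* $T$ if $S^+\cap T\ne\emptyset$, and it is *conflict-free* if it does not attack itself. It *defends* $a$ if it attacks every closed set that attacks $\{a\}$.

**Definition 2.1.** A closed and conflict-free set $S\subseteq\mathcal A$ is

- *admissible*, $S\in\mathit{adm}(D)$, if it defends all its members;
- *complete*, $S\in\mathit{com}(D)$, if it defends exactly its members;
- *stable*, $S\in\mathit{stb}(D)$, if it is complete and $S^+=\mathcal A\setminus S$.

The $\subseteq$-maximal complete sets form $\mathit{prf}'(D)$. The *grounded* set is the intersection of all complete sets, and is $\emptyset$ if there is none.

**Bipolar Argumentation.** A BAF consists of a set of arguments with an attack relation and a support relation. We use the semantics of [16]. A set $E$ of arguments is closed if it contains all arguments that its members support. It defends $x$ if it attacks every closed set that attacks $x$. Extensions are then defined as in Definition 2.1.

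**ABA and Bipolar Argumentation.** An *argument* of $D$ is a pair $x=(V,p)$ with $V\vdash p$, and $A_D$ is the set of all arguments. We put
$$\mathit{asms}(x)=V,\qquad \mathit{cl}(x)=\mathit{cl}(V),\qquad \mathit{tg}(x)=\{a\in\mathcal A\mid \overline a=p\},$$
and call the members of $\mathit{tg}(x)$ the *targets* of $x$. We extend $\mathit{asms}$ and $\mathit{tg}$ to sets by union. The arguments $(\{a\},a)$ are *trivial*.

In the instantiated BAF $\mathcal F_D$ on $A_D$, an argument $x$ attacks $y$ if $\mathit{tg}(x)\cap\mathit{asms}(y)\neq\emptyset$, and $x$ supports $(\{a\},a)$ if $a\in\mathit{cl}(x)$.

**Theorem 2.2 ([16]).** For $\sigma\in\{\mathit{com},\mathit{stb}\}$ we have $\sigma(D)=\{\mathit{asms}(E)\mid E\in\sigma(\mathcal F_D)\}$.

**Computational Complexity.** An atom is *credulously* (*skeptically*) accepted under $\sigma$ if it lies in $\mathit{Th}(S)$ for some (every) $S\in\sigma(D)$. Credulous acceptance under $\mathit{com}$ is $\Sigma_2^P$-complete [8, 9]; see also [13].

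A *Las Vegas algorithm* is a randomized algorithm that halts with probability one and whose output is always correct. The class $\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Sigma_2^P\cap\Pi_2^P$ consists of the problems solved by such algorithms in expected polynomial time with a SAT oracle.

Derivation trees can be large, but every argument has a *certificate* of size polynomial in $|D|$ that can be checked in polynomial time (Lemma A.1). Arguments in inputs and outputs come with certificates.

## 3 Redundancy in Theory

### 3.1 Cores

We first fix what it means that arguments can be left out. Trivial arguments are always kept, as they are the endpoints of supports.

**Definition 3.1.** A *selection* is a set $G\subseteq A_D$ that contains all trivial arguments. Let $\mathcal F_G$ be the sub-BAF of $\mathcal F_D$ induced by $G$, and let $\sigma(G)=\{\mathit{asms}(E)\mid E\in\sigma(\mathcal F_G)\}$. The selection $G$ is

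- *adequate* if $\mathit{com}(G)=\mathit{com}(D)$ and $\mathit{stb}(G)=\mathit{stb}(D)$;
- a *core* if every selection $H\supseteq G$ is adequate.

We denote the least number of arguments in a core by $\kappa(D)$.

By Theorem 2.2, $A_D$ is a core. By Lemma 3.6 below, adequate selections also preserve $\mathit{prf}'$ and the grounded set.

The condition on supersets says that omitting arguments stays safe when only some of them are actually omitted. Thus $\kappa(D)$ bounds what any redundancy criterion with this property can achieve.

The criteria of [13] concern three kinds of arguments. An argument is *derivation redundant* if its conclusion follows from a proper subset of its assumptions. It is *expendable* if it concludes neither an assumption nor a contrary. A derivation is *assumption redundant* if an inner node other than its root is an assumption.

**Proposition 3.2.** Together with the trivial arguments, each of the following sets is a core:

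1. the non-expendable arguments that are not derivation redundant;
2. the non-expendable arguments that have a derivation which is not assumption redundant.

The solver of [13] generates the first set. The two reductions cannot be combined, however.

**Example 3.3.** Let $\mathcal A=\{a,b,c\}$, with rules $b\leftarrow c$ and $\overline a\leftarrow b,c$. The only complete set is $\{b,c\}$. There are two arguments for $\overline a$. The argument $(\{b,c\},\overline a)$ is derivation redundant, and the only derivation of $(\{c\},\overline a)$ is assumption redundant. Once both are removed, $\{a,b,c\}$ becomes complete.

Hence the non-redundant core of [13], which applies the three criteria in sequence, need not preserve the semantics. The implementation in [13] is not affected, since it keeps assumption redundant arguments.

The three criteria can also be exponentially far from the optimum.

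**Example 3.4.** Let $D_h$ have the assumptions $w,d,e,e'$ and $z_i^0,z_i^1,r_i$ for $1\le i\le h$. Each $s\in\{e,e',r_1,\dots,r_h\}$ has the rule $\overline s\leftarrow s$. The other rules are, for all $i$ and all $c\in\{0,1\}$,
$$\overline{z_i^c}\leftarrow z_i^{1-c},\qquad q_i\leftarrow z_i^c,\qquad q_i\leftarrow r_i,\qquad \overline w\leftarrow e,q_1,\dots,q_h,\qquad d\leftarrow e,e',\qquad \overline d\leftarrow{}.$$
There are $3^h$ arguments for $\overline w$, and none of the three criteria applies to any of them. Yet it suffices to keep $x^*=(\{e,r_1,\dots,r_h\},\overline w)$, which no conflict-free set can counter. Thus $\kappa(D_h)=O(h)$.

### 3.2 A Characterization of Cores

We describe an extension by the assumptions it accepts and the assumptions it defeats. For a selection $G$, let $G[S]=\{x\in G\mid\mathit{asms}(x)\subseteq S\}$.

**Definition 3.5.** A *position* is a pair $(S,B)$ of disjoint subsets of $\mathcal A$. A selection $G$ *realizes* it if $S\in\mathit{com}(G)$ and $B=\mathit{tg}(G[S])$. It is *realizable* if some selection realizes it. An argument $x$ *refutes* $(S,B)$ if one of the following holds:

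- (R1) $\mathit{asms}(x)\subseteq S$, but $\mathit{cl}(x)\not\subseteq S$ or $\mathit{tg}(x)\not\subseteq B$;
- (R2) $\mathit{tg}(x)\cap S\neq\emptyset$ and $\mathit{cl}(x)\cap B=\emptyset$.

**Lemma 3.6.** The complete extensions of $\mathcal F_G$ are the sets $G[S]$ with $S\in\mathit{com}(G)$. We have $S\in\mathit{stb}(G)$ iff $G$ realizes $(S,\mathcal A\setminus S)$. Moreover, $G$ realizes a position $(S,B)$ iff

- (a) no argument in $G$ refutes $(S,B)$;
- (b) every $b\in B$ is a target of some $x\in G[S]$; and
- (c) every $a\in\mathcal A\setminus S$ is a target of some $x\in G$ with $\mathit{cl}(x)\cap B=\emptyset$.

Condition (a) concerns one argument at a time, while (b) and (c) survive the addition of arguments. This separation turns the search for a core into a covering problem.

**Definition 3.7.** The *obligations* of $D$, and the arguments that *meet* them, are as follows.

- (O1) For each realizable position $(S,B)$ with $S\notin\mathit{com}(D)$: the arguments that refute $(S,B)$.
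- (O2) For each $S\in\mathit{com}(D)$ and $a\in\mathcal A\setminus S$: the arguments $x$ with $a\in\mathit{tg}(x)$ and $\mathit{cl}(x)\cap S^+\subseteq\mathit{tg}(x)$.
- (O3) For each $S\in\mathit{com}(D)$ and closed set $C$ attacking $S$: the arguments $x$ with $\mathit{asms}(x)\subseteq S$ and $\mathit{tg}(x)\cap C\ne\emptyset$.
- (O4) For each $S\in\mathit{stb}(D)$ and $a\in\mathcal A\setminus S$: the arguments $x$ with $\mathit{asms}(x)\subseteq S$ and $a\in\mathit{tg}(x)$.

There are at most $3^n+2n2^n+4^n\le 4^{n+1}$ obligations. In Example 3.3, the obligation (O4) for $\{b,c\}$ and $a$ is met by exactly two arguments, and each of the two criteria removes one of them.

**Theorem 3.8.** A selection is a core iff every obligation is met by one of its arguments.

### 3.3 Recognizing Cores

Theorem 3.8 is not yet an algorithm. Even deciding whether there is a complete set to which (O2)–(O4) could refer is $\Sigma_2^P$-hard. We get around this by letting the selection under test supply the missing knowledge, in three steps.

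Call $S$ a *candidate* if it is closed and conflict-free, defends no assumption outside $S$, and no member of $S$ shares its contrary with a non-member. Being a candidate is an NP property, and the complete sets are the candidates that defend all their members.

A first query checks that $G$ refutes all candidates that are not complete. If it does, completeness has become an NP property, and a second query can check (O2)–(O4). If these obligations are met, completeness has become decidable in polynomial time, and a third query can check (O1).

**Theorem 3.9.** There is a deterministic polynomial-time algorithm with a SAT oracle which, given $D$ and a selection $G$, either reports correctly that $G$ is a core or returns an obligation that no argument in $G$ meets. Deciding whether $G$ is a core is coNP-complete.

So one unsatisfiable SAT instance certifies that all arguments not yet generated are redundant. The weaker property of adequacy is harder to check.

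**Proposition 3.10.** Deciding whether a given selection is adequate is $\Pi_2^P$-complete.

## 4 Algorithms for Core Generation

### 4.1 BAF Generation by Sampling

Theorem 3.9 suggests a loop that finds an unmet obligation and adds an argument meeting it. This can go badly. In Example 3.4, the loop may answer each choice of literals $z_i^c$ by the attacker of $w$ built from these very literals, and so generate $2^h$ arguments.

Algorithm 1 therefore keeps the obligations and discards the arguments. In each round it draws a fresh selection, favoring arguments that meet many of the obligations seen so far. Let $X\subseteq\{0,1\}^\ell$ be the set of certificates, padded to a common length $\ell$ polynomial in $|D|$.

> **Algorithm 1** Core generation
>
> **Require:** an ABAF $D$  **Ensure:** a core of $D$
>
> 1. **for** $k=1,2,4,\dots$ **do**
> 2.  let $Q$ be the empty list
> 3.  **repeat** $t=4k(\ell+k)$ **times**
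> 4.   give each $x\in X$ the weight $2^{j}$, where $j$ is the number of entries of $Q$ that $x$ meets
> 5.   draw $m=4k(2n+4+\log_2k)$ members of $X$ independently, in proportion to their weights
> 6.   let $G$ consist of the drawn arguments and the trivial ones
> 7.   **if** $G$ is a core **then return** $G$, **else** append an unmet obligation to $Q$

The weights are never listed. Line 5 is carried out by uniform witness generation with the oracle [2], and line 7 by Theorem 3.9.

**Theorem 4.1.** Algorithm 1 is a Las Vegas algorithm with a SAT oracle that returns a core of the given ABAF $D$. The expected number of arguments in this core is $O(n\cdot\kappa(D))$, and the expected running time is polynomial in $\kappa(D)$ and $|D|$.

The algorithm is told neither $\kappa(D)$ nor any redundancy criterion or fragment that applies to $D$.

### 4.2 Lower Bounds for Core Generation

Three features of Theorem 4.1 invite improvement: the oracle, the factor $n$, and the comparison with cores rather than with adequate selections. We show that none of them can be substantially improved.

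**Theorem 4.2.**

1. Unless $\mathrm{NP}=\mathrm{ZPP}$, no Las Vegas algorithm without an oracle computes a core in expected time polynomial in $\kappa(D)$ and $|D|$.
2. Let $0<\varepsilon<1$. Unless the polynomial hierarchy collapses, no Las Vegas algorithm with a SAT oracle computes a core of expected size at most $n^{1-\varepsilon}\kappa(D)$ in expected time polynomial in $\kappa(D)$ and $|D|$.
3. Unless $\Sigma_2^P=\Pi_2^P$, no Las Vegas algorithm with a SAT oracle computes an adequate selection in expected time polynomial in $|D|$ and the size of a smallest adequate selection.

## 5 Algorithms for Reasoning in Non-flat ABA

### 5.1 Credulous Acceptance

A single query may need far fewer arguments than a core. The direct algorithm of [13] draws assumption sets from an abstraction and excludes them one at a time.

By an *abstraction* for an atom $p$ we mean a family $\Pi$ of assumption sets deriving $p$ that includes all complete sets deriving $p$. It is given by a propositional formula, possibly with auxiliary variables. Let $\rho$ be the least size of a set of arguments that contains a refutation of $(S,S^+)$ for every non-complete candidate $S\in\Pi$. The following is close to a direct application of the methods of [11, 12].

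**Theorem 5.1.** Given $D$, $p$ and $\Pi$, a Las Vegas algorithm with a SAT oracle decides credulous acceptance of $p$ under complete semantics in expected time polynomial in $\rho$ and the input size. Moreover, $\rho\le\kappa(D)$ and $\rho\le|\Pi\setminus\mathit{com}(D)|$.

By the first bound and Proposition 3.2, the cost is polynomial in the input size and the number of arguments generated by the instantiation-based solver of [13]. By the second, on rejected queries it is polynomial in the input size and the number of iterations of their direct solver.

It can be exponentially smaller than both. For the query $w$ in Example 3.4, the former solver generates at least $3^h$ arguments and the latter excludes at least $2^h$ sets, while $\rho=1$.

### 5.2 Other Compiled Structures

A compiled form of an ABAF need not consist of its own arguments. For flat ABA, auxiliary assumptions give polynomial-sized instantiations [14]. Our method can compete with such structures as well, provided that they give reasons for their answers.

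**Definition 5.2.** Consider a Boolean circuit that maps pairs $(S,a)$ to assumption sets. It *explains* $(S,a)$ if its output is a closed set that attacks $\{a\}$ and is not attacked by $S$. It is an *explainer* for $D$ if

- (E1) for each non-complete candidate $S$, it explains $(S,a)$ for some $a\in S$; and
- (E2) for each complete $S$ and each $a\in\mathcal A\setminus S$, it explains $(S,a)$.

We denote the least number of gates in an explainer by $\xi(D)$.

A *defense query* $(B,a)$ asks whether every closed set attacking $\{a\}$ intersects $B$.

**Proposition 5.3.** Given $D$ and an explainer, one can decide in polynomial time whether a set is complete. The number $\xi(D)$ is polynomially bounded

1. in $|D|$ and $\kappa(D)$;
2. in $|D|$ and the size of any circuit that answers all defense queries for $D$;
3. in $|D|$ alone, if $D$ is flat.

**Theorem 5.4.** A Las Vegas algorithm with a SAT oracle computes an explainer for $D$ in expected time polynomial in $\xi(D)$ and $|D|$. Deciding whether a given circuit is an explainer is in coNP.

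This complements the lower bound of [13]. Under its hypothesis, small structures for verifying complete sets do not always exist. Whenever a small one exists that gives reasons, a comparable one can be found with few SAT calls.

### 5.3 Fragments

Lehtonen et al. [13] obtain lower complexity for classes whose reduced instantiation can be *computed* in polynomial time. By our results, mere *existence* already lowers the complexity.

**Corollary 5.5.** Let $\mathcal C$ be a class of ABAFs on which $\kappa(D)$, or only $\xi(D)$, is polynomially bounded in $|D|$. For inputs from $\mathcal C$, the following hold.

1. Credulous and skeptical acceptance under complete and grounded semantics, and credulous acceptance under $\mathit{prf}'$, are in $\mathrm{ZPP}^{\mathrm{NP}}$. In particular, none of them is $\Sigma_2^P$-hard unless the polynomial hierarchy collapses.
2. Skeptical acceptance under $\mathit{prf}'$ is in $\Pi_2^P$.

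## 6 Conclusion

We have determined which sets of arguments are redundant in the BAF of a non-flat ABAF. With a SAT oracle, a core of expected size within a factor $O(n)$ of the minimum can be generated without building the full BAF. This factor is nearly the best possible unless the polynomial hierarchy collapses.

Our guarantees count oracle calls, and we have not evaluated the algorithms empirically. The test of Theorem 3.9 needs no sampling and could serve as a stopping rule for heuristic argument generators. Directions for future work include replacing exact sampling by practical samplers, removing the randomness, and extending the characterization to formalisms with preferences.

## References

[1] L. Amgoud, P. Besnard, S. Vesic. Equivalence in logic-based argumentation. *J. Appl. Non-Class. Log.* 24(3), 2014.

[2] M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Inf. Comput.* 163(2), 2000.

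[3] M. Berthold, A. Rapberger, M. Ulbricht. Capturing non-flat assumption-based argumentation with bipolar SETAFs. *KR* 2024.

[4] A. Bondarenko, P. M. Dung, R. A. Kowalski, F. Toni. An abstract, argumentation-theoretic approach to default reasoning. *Artif. Intell.* 93, 1997.

[5] H. Brönnimann, M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14, 1995.

[6] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.* 52(3), 1996.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42(2), 1995.

[8] K. Čyras, Q. Heinrich, F. Toni. Computational complexity of flat and generic assumption-based argumentation, with and without probabilities. *Artif. Intell.* 293, 2021.

[9] Y. Dimopoulos, B. Nebel, F. Toni. On the computational complexity of assumption-based argumentation for default reasoning. *Artif. Intell.* 141, 2002.

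[10] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77(2), 1995.

[11] L. Fortnow, R. Impagliazzo, V. Kabanets, C. Umans. On the complexity of succinct zero-sum games. *Comput. Complex.* 17(3), 2008.

[12] B. Juba, K. S. Meel. The limitations and power of NP-oracle-based functional synthesis techniques. arXiv:2512.20572, 2025.

[13] T. Lehtonen, A. Rapberger, F. Toni, M. Ulbricht, J. P. Wallner. Instantiations and computational aspects of non-flat assumption-based argumentation. *IJCAI* 2024. We refer to the version arXiv:2404.11431.

[14] T. Lehtonen, A. Rapberger, M. Ulbricht, J. P. Wallner. Argumentation frameworks induced by assumption-based argumentation: Relating size and complexity. *KR* 2023.

[15] A. Ta-Shma, C. Umans, D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica* 27(2), 2007.

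[16] M. Ulbricht, N. Potyka, A. Rapberger, F. Toni. Non-flat ABA is an instance of bipolar argumentation. *AAAI* 2024.

[17] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS* 1999.

[18] S. Zachos. Probabilistic quantifiers and games. *J. Comput. Syst. Sci.* 36(3), 1988.

## A Omitted Proofs of Section 3

A *sketch* for $(V,p)$ is a finite tree with root $p$ whose inner nodes apply rules as in a derivation, whose leaves are labelled by $\top$ or by atoms in $\mathit{Th}(V)$, and in which every member of $V$ labels a leaf. Sketches can be checked in polynomial time. A certificate is a pair $(V,p)$ together with a sketch of the size given below.

**Lemma A.1.** We have $V\vdash p$ iff $(V,p)$ has a sketch with at most $n^2|\mathcal L|$ inner nodes.

*Proof.* Given a sketch, replace each leaf labelled by some $q\in\mathit{Th}(V)\setminus V$ with a derivation of $q$ from a subset of $V$. This shows $V\vdash p$.

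Conversely, a derivation is a sketch, so we may take a smallest sketch. Mark one leaf for each member of $V$. All atoms in the tree lie in $\mathit{Th}(V)$. Hence an inner node without a marked leaf below it could be turned into a leaf. So all inner nodes lie on the at most $n$ branches that end in marked leaves.

No two inner nodes on a branch have the same label and the same marked leaves below them, since the lower subtree could replace the upper one. Along a branch, the set of marked leaves below a node takes at most $n$ values. Each branch thus has at most $n|\mathcal L|$ inner nodes. ∎

**Proof of Lemma 3.6.** Let $E\subseteq G$ and $B=\mathit{tg}(E)$. The least closed set of $\mathcal F_G$ containing $y$ consists of $y$ and the trivial arguments for $\mathit{cl}(y)$. The set $E$ attacks it iff $\mathit{cl}(y)\cap B\ne\emptyset$. Hence the arguments defended by $E$ form the set $G[S']$, where
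$$S'=\{a\in\mathcal A\mid \mathit{cl}(y)\cap B\neq\emptyset\text{ for all }y\in G\text{ with }a\in\mathit{tg}(y)\}.$$
As $G$ contains the trivial arguments, $\mathit{asms}(G[S])=S$ for every $S$. This gives the first claim.

Now let $E=G[S]$. It is closed iff $\mathit{cl}(x)\subseteq S$ for all $x\in G[S]$. It is conflict-free iff $S\cap B=\emptyset$. It defends exactly its members iff $S=S'$. If it is complete, it is stable iff $B=\mathcal A\setminus S$.

Finally, consider an arbitrary position $(S,B)$. The absence of refutations (R1), together with (b), says that $G[S]$ is closed and $B=\mathit{tg}(G[S])$. Given this, the absence of refutations (R2) says $S\subseteq S'$, and (c) says $S'\subseteq S$. ∎

We use two consequences of the lemma.

- (U) If $H$ realizes a position that no argument of $G$ refutes, then $G\cup H$ realizes it.
- (W) Every realizable position is realized by a selection of at most $3n$ arguments, namely the trivial ones and witnesses for (b) and (c).

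**Proof of Proposition 3.2.** We show that both selections $G$ have the following property.

$(*)$ If $S$ is not closed, then some $x\in G[S]$ has $\mathit{cl}(x)\not\subseteq S$. If $S$ is closed, then $\mathit{tg}(G[S])=S^+$.

For the first selection, take an argument with a minimal set of assumptions inside $S$ for the atom in question.

For the second, suppose first that $S$ is not closed. Take a smallest derivation, from a subset of $S$, of any assumption outside $S$. Suppose an inner node other than the root is an assumption. If it is in $S$, we can cut the tree there. Otherwise its subtree is a smaller such derivation. Both contradict minimality. If $S$ is closed and $a\in S^+$, take a smallest derivation of $\overline a$ from a subset of $S$. All assumptions in it lie in $S$, so the same cut applies.

Property $(*)$ passes to every selection $H\supseteq G$. So $H[S]$ is closed iff $S$ is, and in that case its targets are $S^+$. Every closed set $C$ attacking $\{a\}$ includes $\mathit{cl}(x)$ for some $x\in H$ with target $a$. Conversely, each such $\mathit{cl}(x)$ is a closed set attacking $\{a\}$. Hence, for closed $S$, the set $S'$ from the previous proof consists of the assumptions that $S$ defends in $D$. It follows that $H$ is adequate. ∎

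**Details for Example 3.4.** Let $G$ consist of $x^*$ and all arguments that do not conclude $\overline w$. Then $|G|=O(h)$.

Let $H\supseteq G$ realize $(S,B)$. By (R1), $S$ contains no pair $z_i^0,z_i^1$ and none of $d,e,e',r_1,\dots,r_h$. Hence $B=\{d\}\cup\{z_i^{1-c}\mid z_i^c\in S\}$. As $x^*$ does not refute the position, $w\notin S$. Conversely, every consistent set $S$ of literals satisfies (a)–(c) with this $B$. No such set is stable, because $e\notin S\cup B$. So all $H\supseteq G$, including $A_{D_h}$, have the same complete and stable sets, and $G$ is a core.

Each of the $2^h$ sets consisting of $w$ and one literal for every $i$ is a non-complete candidate and lies in the abstraction of [13]. The assumptions it does not attack form a non-closed set, so the additional pruning in the appendix of [13] does not apply. The argument $x^*$ refutes $(S,S^+)$ for every candidate $S$ containing $w$.

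**Proof of Theorem 3.8.** ($\Leftarrow$) Let $G$ meet all obligations and let $H\supseteq G$.

If $S\in\mathit{com}(H)$, then $H$ realizes a position $(S,B)$, and no argument of $G$ refutes it. By (O1), $S\in\mathit{com}(D)$. If $S\in\mathit{stb}(H)$, then in addition $\mathcal A\setminus S=B\subseteq S^+$, so $S\in\mathit{stb}(D)$.

Now let $S\in\mathit{com}(D)$ and $B=\mathit{tg}(H[S])\subseteq S^+$. We check the conditions of Lemma 3.6.

- (a) No argument of $H$ satisfies (R1), by the choice of $B$ and because $S$ is closed. If $x\in H$ has a target in $S$, then $\mathit{cl}(x)$ is a closed set attacking $S$. By (O3) it intersects $B$, so (R2) fails too.
- (b) This holds by the choice of $B$.
- (c) Let $a\notin S$. If $a\in B$, its witness from (b) has its closure inside $S$, which is disjoint from $B$. Otherwise take $x\in G$ meeting (O2). All targets of $x$ have the same contrary as $a$, so none lies in $B$. Thus $\mathit{cl}(x)\cap B\subseteq\mathit{tg}(x)\cap B=\emptyset$.

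Hence $S\in\mathit{com}(H)$. If $S\in\mathit{stb}(D)$, then (O4) gives $B=\mathcal A\setminus S$, so $S\in\mathit{stb}(H)$.

($\Rightarrow$) For each unmet obligation we give a selection $H\supseteq G$ that is not adequate.

- (O1) Let $H_0$ realize $(S,B)$. By (U), so does $H=G\cup H_0$, although $S\notin\mathit{com}(D)$.
- (O2) Let $T=\{b\in\mathcal A\mid\overline b=\overline a\}$. Obtain $H$ by adding all arguments with assumptions inside $S$ that do not conclude $\overline a$. Then $\mathit{tg}(H[S])\supseteq S^+\setminus T$. Every $x\in H$ with target $a$ lies in $G$, so $\mathit{cl}(x)$ intersects $S^+\setminus T$. Thus (c) fails, and $S\notin\mathit{com}(H)$.
- (O3) Take an argument $y$ with $\mathit{asms}(y)\subseteq C$ and a target in $S$, and let $H=G\cup\{y\}$. As $S$ is conflict-free, $H[S]=G[S]$. This set has no target in $C\supseteq\mathit{cl}(y)$. So $y$ refutes $(S,\mathit{tg}(H[S]))$, and $S\notin\mathit{com}(H)$.
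- (O4) Here $S\notin\mathit{stb}(G)$, so we take $H=G$. ∎

**Proof of Theorem 3.9.** For a candidate $S$, say that $x$ *refutes $S$* if it refutes $(S,S^+)$. This can only happen through (R2). In that case $\mathit{cl}(x)$ is a closed attacker of $S$ that $S$ does not attack. So complete sets are never refuted.

*Claim.* If no argument of a selection $G$ refutes the candidate $S$, then $(S,S^+)$ is realizable.

To see this, add to $G$, for each $b\in S^+$, an argument for $\overline b$ with assumptions inside $S$. For each $a\notin S$, also add an argument for $\overline a$ whose closure avoids $S^+$. It exists because $S$ does not defend $a$. No added argument has a target in $S$, since members and non-members share no contrary. So (a)–(c) hold, which proves the claim.

The algorithm poses three NP search problems in turn and stops at the first that has a solution. A candidate is certified by one unattacked closed attacker for each non-member.

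*Query 1.* Find a candidate $S$ that is not refuted by $G$, and a closed set attacking $S$ that $S$ does not attack.

By the claim, a solution gives an unmet obligation (O1). If there is no solution, then
$$\mathit{com}(D)=\{S\mid S\text{ is a candidate not refuted by }G\}.\tag{1}$$

*Query 2.* Find a candidate $S$ that is not refuted by $G$, together with an assumption $a$ or a closed attacker $C$ for which no argument of $G$ satisfies the condition in (O2), (O3) or (O4). For (O4) we require $S^+=\mathcal A\setminus S$.

By (1), the solutions are exactly the unmet obligations of these three kinds. Suppose there is none. Then $S\in\mathit{com}(D)$ iff $S$ passes the following polynomial-time test.

(2) The set $S$ is closed and conflict-free, no member shares its contrary with a non-member, no argument of $G$ refutes $(S,S^+)$, and every $a\notin S\cup S^+$ is a target of some $x\in G$ with $\mathit{cl}(x)\cap S^+=\emptyset$.

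Indeed, a complete set passes by (O2), because $a\notin S^+$ implies $\mathit{tg}(x)\cap S^+=\emptyset$. Conversely, a set that passes defends no non-member. For $a\in S^+$ the set $S$ itself is an unattacked closed attacker, and for the other non-members $\mathit{cl}(x)$ is one. So $S$ is a candidate, and it is complete by (1).

*Query 3.* Find a selection $H$ of at most $3n$ certified arguments and a position $(S,B)$ realized by $H$, such that $S$ fails (2) and no argument of $G$ refutes $(S,B)$.

By (W), the solutions give exactly the unmet obligations (O1). If there is none, $G$ is a core by Theorem 3.8.

All three queries are built in polynomial time from $D$ and $G$ alone. The first one that has a solution yields an unmet obligation. So $G$ is a core iff none has a solution, and the problem is in coNP. Hardness is shown after Lemma B.2. ∎

**Proof of Proposition 3.10.** Adequacy is a statement about all sets $S$, and for each $S$ it can be checked with a SAT oracle. So the problem is in $\Pi_2^P$.

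For hardness, take an ABAF $D$ and an atom $p$. Obtain $D_p$ by adding assumptions $u,v$ and the rules
$$u\leftarrow{},\qquad \overline u\leftarrow v,\qquad \overline v\leftarrow p.$$
The closed sets of $D_p$ are $C\cup\{u\}$ and $C\cup\{u,v\}$ with $C$ closed in $D$. The closed conflict-free sets are $S\cup\{u\}$ with $S$ closed and conflict-free in $D$.

Such a set defends an old assumption iff $S$ does so in $D$. It defends $u$ iff it attacks $\mathit{cl}(\emptyset)\cup\{v\}$, that is, iff $p\in\mathit{Th}(S)$. In that case it does not defend $v$. Hence $\mathit{com}(D_p)\neq\emptyset$ iff $p$ is credulously accepted in $D$.

Let $G_p$ consist of the trivial arguments, $(\emptyset,u)$ and $(\{v\},\overline u)$. Suppose it realizes $(S,B)$. By (R1) for $(\emptyset,u)$, we have $u\in\mathit{cl}(\emptyset)\subseteq S$. By (b), $v\notin B$. So $(\{v\},\overline u)$ refutes the position, a contradiction. Thus $\mathit{com}(G_p)=\emptyset$, and $G_p$ is adequate iff $p$ is not credulously accepted in $D$. ∎

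## B Omitted Proofs of Section 4

We analyze lines 2–7 in a form that can be reused. Let $X\subseteq\{0,1\}^\ell$ be a non-empty set of objects, and let there be at most $4^{n+1}$ obligations, each met by a subset of $X$. A *checker* receives the drawn objects and either stops the search or returns an obligation that none of them meets. A *$(k,t)$-phase* consists of $t$ rounds with the weights and sample size of lines 4 and 5, starting from the empty list.

**Lemma B.1.** If some set of at most $k$ objects meets all obligations, then the probability that a $(k,t)$-phase is not stopped is at most $2^{\ell-t/(4k)}$.

*Proof.* Fix a round and its history. Call an obligation *heavy* if the objects meeting it carry more than a fraction $1/(4k)$ of the total weight. The probability that the sample misses some heavy obligation is at most
$$4^{n+1}e^{-m/(4k)}\le \frac1{4k}.$$
Appending an obligation multiplies the total weight by at most $2$, and by at most $1+1/(4k)$ if the obligation is not heavy.

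Let $Z_i$ be the total weight after round $i$ if the search has not stopped, and $0$ otherwise. Given the history, the expectation of $Z_i$ is at most $(1+\frac1{2k})Z_{i-1}$. Hence $\mathbb E[Z_t]\le2^\ell e^{t/(2k)}$.

If the search has not stopped after $t$ rounds, one of the $k$ objects meets at least $t/k$ entries of the list. Then $Z_t\ge2^{t/k}$. By Markov's inequality, this has probability at most $2^\ell(\sqrt e/2)^{t/k}$. Finally, $\sqrt e/2<2^{-1/4}$. ∎

For drawing objects we use the following result of Bellare, Goldreich and Petrank [2]. *Given a satisfiable Boolean circuit, an exactly uniform satisfying assignment can be generated in expected polynomial time with an NP oracle.*

We apply it to the pairs $(x,j)$, where $x\in X$ and $j$ is a binary number between $1$ and the weight of $x$. Weights are at most $2^t$. So if membership in $X$ and meeting a listed obligation are decidable in polynomial time, one draw takes expected time polynomial in $t$, $\ell$ and the input size.

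**Proof of Theorem 4.1.** The checker is given by Theorem 3.9, so every output is a core. One iteration of the outer loop takes expected time polynomial in $k$ and $|D|$.

Let $k_0$ be the least power of two with $k_0\ge\kappa(D)$. By Theorem 3.8 and Lemma A.1, the hypothesis of Lemma B.1 holds for all $k\ge k_0$. As $t=4k(\ell+k)$, such an iteration fails with probability at most $2^{-k}$. So an iteration with $k>k_0$ is reached with probability at most $2^{-k/2}$. The series $\sum_kk^c2^{-k/2}$ converges for every constant $c$, which gives the time bound.

The output of iteration $k$ has $O(k(n+\log k))$ arguments. The expected output size is therefore $O(k_0(n+\log k_0))$. Choosing one argument per obligation shows $\kappa(D)\le n+4^{n+1}$. Hence $\log k_0=O(n)$, and the expected size is $O(n\kappa(D))$. ∎

For the lower bounds we use *succinct set cover*. An instance consists of DNF formulas $\varphi_1,\dots,\varphi_m$ over $z_1,\dots,z_v$ whose disjunction is valid. A *cover* is a set $J$ of indices such that $\bigvee_{j\in J}\varphi_j$ is valid. We rely on the following result of Umans [17], as strengthened by Ta-Shma, Umans and Zuckerman [15]. *For every $\delta>0$, it is $\Sigma_2^P$-hard to approximate the least size $\tau$ of a cover within a factor $N^{1-\delta}$, where $N$ is the size of the instance.*

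Given an instance and $h\ge0$, let $D$ have the assumptions $w$, $b_1,\dots,b_m$, and $z_i^0,z_i^1$ for $1\le i\le v+h$. Its rules are:

- $w\leftarrow{}$, and $\overline{z_i^c}\leftarrow z_i^{1-c}$ for all $i$ and $c$;
- $f_{j,T}\leftarrow z_i^c$ whenever $z_i=c$ falsifies the term $T$ of $\varphi_j$;
- for each $j$, a rule for $\overline{b_j}$ whose body consists of the atoms $f_{j,T}$ for all terms $T$ of $\varphi_j$;
- $q_i\leftarrow z_{v+i}^c$ for $1\le i\le h$ and $c\in\{0,1\}$;
- $\overline w\leftarrow b_j,q_1,\dots,q_h$ for each $j$.

Here $\mathit{cl}(V)=V\cup\{w\}$ for every $V$. The arguments for $\overline w$ are
$$x_{j,\beta}=(\{b_j,z_{v+1}^{\beta_1},\dots,z_{v+h}^{\beta_h}\},\overline w),\qquad 1\le j\le m,\ \beta\in\{0,1\}^h.$$
Let $G_0$ consist of the trivial arguments, $(\emptyset,w)$, and the arguments for the atoms $\overline{z_i^c}$. Then $|G_0|\le2n$. For a selection $G$, put $J_\beta=\{j\mid x_{j,\beta}\in G\}$.

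**Lemma B.2.** If $G\supseteq G_0$ and every $J_\beta$ is a cover, then $G$ is a core. Conversely, if $G$ is a core, then every $J_\beta$ is a cover.

*Proof.* For the first claim, suppose some $H\supseteq G$ realizes $(S,B)$. By (R1), $w\in S$ and the literals in $S$ are consistent. Extend them to a total assignment $(\alpha,\beta)$, and choose $j\in J_\beta$ such that $\alpha$ satisfies $\varphi_j$. The set $B\subseteq S^+$ contains neither $b_j$ nor a literal of $\beta$, and it does not contain $w\in S$. So $x_{j,\beta}$ refutes the position, a contradiction. Hence $\mathit{com}(H)=\emptyset$ for all $H\supseteq G$. Taking $G=A_D$ shows $\mathit{com}(D)=\emptyset$, and the first claim follows.

For the converse, suppose $\alpha$ falsifies $\varphi_j$ for all $j\in J_\beta$. Obtain $H$ from $G$ by adding all arguments that do not conclude $\overline w$. Let $S$ consist of $w$, the literals of $(\alpha,\beta)$, and those $b_j$ for which $\alpha$ satisfies $\varphi_j$.

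Then $S$ is closed, $H[S]$ contains no argument for $\overline w$, and $\mathit{tg}(H[S])=\mathcal A\setminus S$. Every argument of $H$ whose closure avoids $\mathcal A\setminus S$ lies in $H[S]$, and so has no target in $S$. Thus $H$ realizes $(S,\mathcal A\setminus S)$, and $G$ is not a core. ∎

**Hardness in Theorem 3.9.** Let $\varphi_1$ be any DNF, let $\varphi_2=z_1\vee\neg z_1$, and let $h=0$. By Lemma B.2, $G_0\cup\{(\{b_1\},\overline w)\}$ is a core iff $\varphi_1$ is valid. ∎

**Proof of Theorem 4.2.** (1) Let $\psi$ be a CNF with non-empty clauses $g_1,\dots,g_m$, where $m\ge1$. Take the assumptions $w$, $d$, and $z_i^0,z_i^1$ for each variable $z_i$. The rules are
$$\overline{z_i^c}\leftarrow z_i^c,\qquad d\leftarrow z_i^0,z_i^1,\qquad \overline d\leftarrow{},\qquad \overline w\leftarrow g_1,\dots,g_m,$$
and $g_j\leftarrow z_i^c$ whenever $z_i=c$ satisfies $g_j$. Call an argument for $\overline w$ *good* if its closure does not contain $d$. A good argument exists iff $\psi$ is satisfiable.

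Let $G_1$ consist of the trivial arguments and those for $\overline d$ and the $\overline{z_i^c}$. If $H\supseteq G_1$ realizes $(S,B)$, then $S\subseteq\{w\}$ and $B=\{d\}$. By Lemma 3.6, $H$ has no stable set. Its only complete set is $\emptyset$ if $H$ contains a good argument, and $\{w\}$ otherwise.

So $G_1$ together with at most one good argument is a core, and $\kappa(D)\le2n$. Moreover, any core $G$ contains a good argument iff $\psi$ is satisfiable, since $G\cup G_1$ is adequate. The assumed algorithm would therefore place SAT in ZPP.

(2) Use the ABAF of Lemma B.2 with the least $h$ such that $2^h\ge2n$. Then $n=O(N)$ and $2^h=O(N)$. The lemma gives
$$\kappa(D)\le2^h\tau+2n\le2^{h+1}\tau,$$
which is polynomial in $N$.

By Markov's inequality, with probability at least $1/2$ the assumed algorithm returns, within polynomial time, a core of size at most $4n^{1-\varepsilon}\kappa(D)$. The smallest of its $2^h$ sets $J_\beta$ is then a cover of size at most $8n^{1-\varepsilon}\tau$. For large $N$ this is less than $N^{1-\varepsilon/2}\tau$. Repeating the run and keeping the smallest cover gives $\Sigma_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

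The implication from $\mathrm{NP}\subseteq\mathrm{BPP}$ to $\mathrm{PH}\subseteq\mathrm{BPP}$ [18] holds relative to every oracle. Hence $\mathrm{PH}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^P$.

(3) Consider $D_p$ from the proof of Proposition 3.10. If $p$ is not credulously accepted, then $G_p$ is an adequate selection of linear size. In this case the assumed algorithm has expected running time at most a fixed polynomial in $|D_p|$.

Run it for twice that time. Accept if it returns a selection $G$ with $\mathit{com}(G)=\emptyset$, which one SAT call decides. Since every output is adequate, we never accept if $p$ is credulously accepted. Otherwise we accept with probability at least $1/2$. So $\Pi_2^P\subseteq\mathrm{RP}^{\mathrm{NP}}\subseteq\Sigma_2^P$. ∎

## C Omitted Proofs of Section 5

**Proof of Theorem 5.1.** The objects are certificates. There is one obligation for each non-complete candidate $S\in\Pi$, met by the arguments that refute $S$.

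The checker asks for a candidate $S\in\Pi$ that no drawn argument refutes. If there is none, it answers NO. This is correct because complete sets are candidates and are never refuted. If there is one, the checker asks whether $S$ defends all its members. If so, it answers YES, and otherwise it returns the obligation for $S$.

We run the phases as in Algorithm 1. Lemma B.1 applies once $k\ge\rho$, and the time bound follows as for Theorem 4.1.

Every non-complete candidate has an unattacked closed attacker, and hence a refuting argument. This gives $\rho\le|\Pi\setminus\mathit{com}(D)|$. A core refutes all non-complete candidates, because Query 1 has no solution for it. This gives $\rho\le\kappa(D)$. ∎

**Proof of Proposition 5.3.** Let $S$ be closed and conflict-free, and suppose that no member shares its contrary with a non-member. We claim that $S$ is complete iff the explainer explains $(S,a)$ exactly for the non-members $a$. For complete $S$, this follows from (E2) and the definition of defense. Conversely, the condition makes $S$ a candidate, and then (E1) makes it complete.

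(1) Fix a smallest core $G$. On input $(S,a)$, try $S$ and the sets $\mathit{cl}(x)$ for $x\in G$. Output the first that is closed, attacks $\{a\}$ and is not attacked by $S$, if there is one. Statements (1) and (2) in the proof of Theorem 3.9 give (E1) and (E2), respectively.

(2) Suppose $S$ does not defend $a$. Start with $B=S^+$, for which the defense query is answered negatively. Go through the assumptions, adding each one to $B$ if the answer stays negative. At the end, some closed set $C$ attacking $\{a\}$ avoids $B$. Every assumption outside $C$ was added when it was tried, so $C=\mathcal A\setminus B$. Output this set. The circuit uses $n$ copies of the given one.

(3) In a flat ABAF all sets are closed. The answer to a defense query $(B,a)$ is therefore positive iff $\overline a\notin\mathit{Th}(\mathcal A\setminus B)$. Now apply (2). ∎

**Proof of Theorem 5.4.** For $s=1,2,4,\dots$, let the objects be the descriptions of circuits with at most $s$ gates. They have a common length $\ell$ polynomial in $s$ and $n$. The obligations are the instances of (E1) and (E2), of which there are at most $(n+1)2^n\le4^{n+1}$.

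The checker combines the drawn circuits into one. The combined circuit evaluates all of them and returns the first output that explains its input, if there is one. The checker then poses two NP queries about this circuit.

The first asks for a candidate $S$ with an unattacked closed attacker such that $(S,a)$ is explained for no $a\in S$. A solution is an unmet instance of (E1). If there is none, the complete sets are exactly the candidates for which no member is explained. The second query asks for such a candidate together with a non-member that is not explained. A solution is an unmet instance of (E2). If there is none either, the combined circuit is an explainer and is returned. The same two queries show that recognizing explainers is in coNP.

For each $s$ we run one $(1,4(\ell+s))$-phase. Once $s\ge\xi(D)$, a single object meets all obligations. By Lemma B.1, the phase then fails with probability at most $2^{-s}$. The time bound follows as before. ∎

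**Proof of Corollary 5.5.** By Proposition 5.3, $\xi(D)$ is polynomially bounded on $\mathcal C$.

(1) Compute an explainer by Theorem 5.4. Completeness is then decidable in polynomial time. One SAT call decides credulous or skeptical acceptance under $\mathit{com}$, and $n+1$ calls compute the grounded set. Credulous acceptance under $\mathit{prf}'$ coincides with that under $\mathit{com}$. If one of these problems were $\Sigma_2^P$-hard, we would have $\Sigma_2^P\subseteq\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Pi_2^P$.

(2) To show that $p$ is not skeptically accepted, guess a polynomial-sized circuit and a set $S$ with $p\notin\mathit{Th}(S)$. Verify in coNP that the circuit is an explainer, that $S$ passes the resulting test for completeness, and that no proper superset of $S$ does. ∎

## D Admissible Semantics and pBAFs

For admissible semantics, the instantiation of [16] uses premise-augmented BAFs (pBAFs). There, an admissible set $E$ must also contain every available argument whose assumptions lie in $\mathit{asms}(E)$. For a selection $G$, this means $E=G[S]$ for some $S$.

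Accordingly, let $\mathit{adm}(G)$ consist of the sets $S$ for which $G[S]$ is admissible in $\mathcal F_G$. Call $G$ an *adm-core* if $\mathit{adm}(H)=\mathit{adm}(D)$ for all selections $H\supseteq G$. By [16], $A_D$ is an adm-core. An adm-core also preserves the preferred sets, that is, the $\subseteq$-maximal admissible ones.

**Proposition D.1.** Recognizing adm-cores is in coNP, and Theorem 4.1 holds for adm-cores, with $\kappa(D)$ replaced by the least size of an adm-core. On a class of ABAFs with polynomial-sized adm-cores, skeptical acceptance under preferred semantics is in $\Pi_2^P$.

*Proof.* By the proof of Lemma 3.6, a position $(S,B)$ satisfies (a) and (b) iff $S\in\mathit{adm}(G)$ and $B=\mathit{tg}(G[S])$. Define realizability by these two conditions. Then (U) and (W) remain true.

Keep only the obligations (O1) and (O3), with $\mathit{adm}$ in place of $\mathit{com}$. The proof of Theorem 3.8, without its parts on (c), (O2) and (O4), shows that the adm-cores are the selections meeting these obligations.

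In the proof of Theorem 3.9, let the candidates be all closed conflict-free sets. The claim there now needs only the witnesses for (b), and these have no target in $S$ by conflict-freeness. If Query 1 has no solution, the admissible sets are the candidates not refuted by $G$. This is already a polynomial-time test, and it takes the place of (2). Queries 2 and 3 then find the unmet obligations (O3) and (O1). This gives membership in coNP and a checker, so the proof of Theorem 4.1 applies.

Finally, $p$ is not skeptically accepted iff there are a polynomial-sized adm-core $G$ and a maximal member $S$ of $\mathit{adm}(G)$ with $p\notin\mathit{Th}(S)$. After guessing $G$ and $S$, these conditions can be verified in coNP. ∎
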